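# Dynamic Regret in Online Non-Convex Learning: Optimal rates and the limits of optimization oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing with a moving comparator is a basic task in online learning. For convex losses, the optimal regret over $T$ rounds against a comparator of path length $P$ is of order $\sqrt{T(1+P)}$. For non-convex losses, an offline optimization oracle is known to give optimal regret against a fixed comparator. In this paper, we determine the optimal regret against moving comparators for non-convex Lipschitz losses on the unit ball of $\mathbb R^d$. The minimax rate is $\min\{T,\sqrt{dT(1+P)}\}$, and it is attained by solving one randomly perturbed trajectory problem per round. We also prove that the usual oracle cannot attain this rate, even if it accepts arbitrary weights and regularizers and may be called $2^d$ times. With that oracle the optimal cost of drift is $(dP)^{1/3}T^{2/3}$ for Lipschitz losses and $(dP)^{2/5}T^{3/5}$ for smooth losses.

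**Keywords:** Online learning, non-convex losses, dynamic regret, oracle complexity, optimal transport

**Math Subject Classification:** 68Q32, 68W27, 90C26

## 1 Introduction

Online learning is usually posed as a repeated game. In round $t=1,\dots,T$ a learner picks a point $x_t$ in the unit ball of $\mathbb R^d$, a loss $f_t$ is revealed, and the learner pays $f_t(x_t)$. Its total loss is compared with that of the best fixed point. However, when a model is trained on a long stream of data the good parameters tend to drift, and no fixed point is a useful benchmark. One then studies the *dynamic regret*
$$
\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t)
$$
against every sequence $u_1,\dots,u_T$ whose path length $\sum_t|u_{t+1}-u_t|$ is at most $P$. For convex Lipschitz losses, gradient descent with a suitable step size has dynamic regret $O(\sqrt{T(1+P)})$ [20]. This is optimal, and it can be achieved without knowing $P$ [19].

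The losses of many models are not convex. Minimizing even one such loss is hard, so the standard approach is to give the learner an offline optimization oracle and to count the calls. An oracle that only minimizes combinations of past losses is too weak [10]. Agarwal, Gonen and Hazan [2] showed that it becomes sufficient once a linear term may be added, since one can then follow the perturbed leader [13]. Suggala and Netrapalli [16] obtained the rate $\sqrt T$, and the analysis in [9] gives $O(\sqrt{dT})$ for losses that are Lipschitz in the Euclidean norm. Against a fixed comparator, one call per round is therefore as good as unlimited computation.

Much less is known for moving comparators. The dynamic bounds in [11, 18] depend on the variation $\sum_t\|f_{t+1}-f_t\|_\infty$ of the losses, which is of order $T$ for noisy data even if the comparator stands still. The bounds in [6] concern a particular family of losses. Regret on intervals is also bounded in [18], but converting this to a path-length bound by freezing the comparator on short windows gives the exponent $T^{2/3}$. Chaining [7, 14] offers a route to $\sqrt T$ up to logarithmic factors, but it is either non-constructive or enumerates exponentially large nets. To our knowledge, it has remained open whether an optimization oracle can deliver the convex rate $\sqrt{T(1+P)}$ with polynomial dependence on $d$. Answering this question is the purpose of this paper (see Section 1.1).

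We describe each randomized action by the optimal transport map that carries a fixed reference measure to its law, as in linear optimal transport [17]. The reference is the uniform measure on the ball. Adding a Lipschitz loss moves this map only slightly in $L^1$, while allowing the comparator to travel does not move it at all. These two facts give the optimal rate.

The resulting algorithm has close relatives in the convex literature. For $d=1$ it is the Randomly Biased Greedy algorithm of Andrew et al. [3]. Its mean is a functional Steiner point in the sense of Sellke [15], and our use of the divergence theorem on the ball follows [5, 15]. Without convexity the learner cannot play the mean, so we must control the whole map. Bounding stability by the trace of a Hessian is familiar from online linear optimization [1].

### 1.1 Main contributions

Our results answer the question in two parts.

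- We prove the following about the minimax rate:

  **Theorem 1.1 (Informal Statement of Theorems 4.1 and 4.3).** *For non-convex Lipschitz losses, smooth or not, the minimax dynamic regret is of order $\min\{T,\sqrt{dT(1+P)}\}$. It is attained with one call per round to an oracle that optimizes over trajectories, even if the learner also pays for its own movement.*

- We prove the following about the usual oracle, which optimizes over single points:

  **Theorem 1.2 (Informal Statement of Corollary 4.6).** *With a budget of between $2T^2$ and $2^d$ calls, the optimal dynamic regret is, up to absolute constants and truncation at $T$,*
  $$
  \sqrt{dT}+(dP)^{1/3}T^{2/3}\ \text{ for Lipschitz losses},\qquad \sqrt{dT}+(dP)^{2/5}T^{3/5}\ \text{ for smooth losses}.
  $$

- We show that for $P=1$ and large $T$, reaching the minimax rate with the usual oracle takes $T^{\Theta(d)}$ calls. Exhaustive search on a grid needs a number of evaluations of the same form.

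## 2 Preliminaries: Online learning with an oracle

Let $B$ be the closed unit ball of $\mathbb R^d$ and $|\cdot|$ the Euclidean norm. By $\mathcal F_1$ we denote the $1$-Lipschitz functions $B\to\mathbb R$, and by $\mathcal F_2\subset\mathcal F_1$ those that also have a $1$-Lipschitz gradient. The letters $c,C$ stand for positive absolute constants, and $\asymp$ means equality up to such constants.

The losses $f_1,\dots,f_T$ are fixed in advance. The learner knows $d$ and $T$, and it chooses $x_t\in B$ from $f_1,\dots,f_{t-1}$ and its own randomness. For $u=(u_1,\dots,u_T)\in B^T$ and an interval $I=\{a,\dots,b\}$ we write
$$
P_I(u)=\sum_{t=a}^{b-1}|u_{t+1}-u_t|,\qquad \operatorname{Reg}_I(u)=\sum_{t=a}^b\big(\mathbb E f_t(x_t)-f_t(u_t)\big).
$$
The subscript is dropped when $I=\{1,\dots,T\}$. Note that always $\operatorname{Reg}(u)\le 2T$. For $s\in\{1,2\}$ the minimax dynamic regret is
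$$
\mathcal R_s(T,P)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T\in\mathcal F_s}\ \sup_{P(u)\le P}\operatorname{Reg}(u).
$$

**Definition 2.1 (Static oracle).** A *call* in round $t$ consists of real weights $a_1,\dots,a_{t-1}$ and a lower semicontinuous function $\varphi:B\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$. The *answer* is the lexicographically smallest minimizer $x\in B$ of
$$
\sum_{j<t}a_jf_j(x)+\varphi(x),
$$
together with the values of $f_1,\dots,f_{t-1}$ at $x$ and their gradients, where these exist.

We define $\mathcal R_s(T,P,Q)$ like $\mathcal R_s(T,P)$, but over learners that access the losses only through at most $Q$ calls in total. Their computation is otherwise unrestricted.

The oracle of [2, 9, 16] corresponds to linear $\varphi$. Taking $\varphi=+\infty$ outside one point evaluates the losses at that point. Other choices give constraints, proximal steps, and (with Gumbel noise) samples from Gibbs distributions on finite sets. Our upper bounds for the static oracle use only evaluations and calls with linear $\varphi$ and weights in $\{0,1\}$. Our lower bound allows all of Definition 2.1.

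**Definition 2.2 (Trajectory oracle).** Let $K\subseteq B$ be nonempty and compact. Given $\lambda>0$ and $z\in B$ in round $t$, the *trajectory oracle* returns the last point $y_t$ of a minimizer over $K^t$ of
$$
\sum_{j<t}f_j(y_j)+\lambda\sum_{j<t}|y_{j+1}-y_j|-\lambda\langle z,y_t\rangle .
$$

This is the offline version of the dynamic problem, with a linear term added. We also need the standard guarantee for exponential weights.

**Theorem 2.3 (see [8, Section 5.2]).** *Consider finitely many experts with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Assume that in each round $t$ their losses $\ell_{t,j}$ lie in an interval of length $2$. Let $\eta>0$, and in round $t$ follow expert $j$ with probability proportional to $\pi_j\exp(-\eta\sum_{t'<t}\ell_{t',j})$. Then for every $j$ the expected total loss is at most*
$$
\sum_{t=1}^T\ell_{t,j}+\frac{\ln(1/\pi_j)}{\eta}+\frac{\eta T}{2}.
$$

## 3 The perturbed minimizer and its properties

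In this section we fix a nonempty compact set $K\subseteq B$ and a number $\lambda>0$. Let $\sigma$ be the uniform probability measure on $B$.

**Definition 3.1.** For a continuous function $V:K\to\mathbb R$ we set
$$
X_V(z)=\operatorname*{argmin}_{x\in K}\big(V(x)-\lambda\langle z,x\rangle\big),\qquad
\Phi(V)=\int\min_{x\in K}\big(V(x)-\lambda\langle z,x\rangle\big)\,d\sigma(z).
$$

Every minimizer is a subgradient at $z$ of the convex function $z\mapsto\max_{x\in K}(\langle z,x\rangle-V(x)/\lambda)$. Hence the minimizer is unique for almost every $z$, and $X_V$ is the gradient of a convex function. By Brenier's theorem [4], it is the optimal transport map from $\sigma$ to the law of the perturbed minimizer. Since $\sigma$ has mean zero and $|\langle z,x\rangle|\le1$, we have
$$
\min_KV-\lambda\le\Phi(V)\le\min_KV. \tag{1}
$$

Two operations act on $V$ during the game. The first lets the comparator move at price $\lambda$ per unit length. It replaces $V$ by the $\lambda$-Lipschitz function
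$$
V^\lambda(x)=\min_{y\in K}\big(V(y)+\lambda|x-y|\big).
$$

**Lemma 3.2 (Invariance under movement).** *We have $\Phi(V^\lambda)=\Phi(V)$, and $X_{V^\lambda}=X_V$ holds $\sigma$-almost everywhere.*

*Proof.* This is where the bounded support of $\sigma$ is used; see Section 6.3. ∎

The second operation adds a loss.

**Lemma 3.3 (Stability under losses).** *If $V$ is continuous and $f$ is $1$-Lipschitz on $K$, then*
$$
\int|X_{V+f}-X_V|\,d\sigma\le\frac d\lambda .
$$

*Proof.* We bound the speed of a smoothed map by its divergence. The details are in Sections 6.1 and 6.3. ∎

**Corollary 3.4.** *Under the same assumptions,*
$$
\int f(X_V)\,d\sigma\le\Phi(V+f)-\Phi(V)+\frac d\lambda. \tag{2}
$$
*In particular, let $z\sim\sigma$ and play $x_t=X_{f_a+\dots+f_{t-1}}(z)$ on an interval $I=\{a,\dots,b\}$. Then the expected regret on $I$ against any fixed point of $K$ is at most $\lambda+d|I|/\lambda$.*

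*Proof.* See Section 6.3. ∎

The second statement recovers the known rate $\sqrt{dT}$ for fixed comparators [9].

## 4 Optimal rates for dynamic regret

We first treat learners with access to the trajectory oracle, and then learners restricted to the static oracle.

### 4.1 The minimax rate

The algorithm draws a single $z\sim\sigma$, and in every round it plays the output of the trajectory oracle for $\lambda$ and $z$. Equivalently, with probability one,
$$
V_0=0,\qquad x_t=X_{V_{t-1}}(z),\qquad V_t=(V_{t-1}+f_t)^\lambda. \tag{3}
$$
In competitive analysis $V_t$ is called a work function.

**Theorem 4.1.** *Let $K\subseteq B$ be nonempty and compact, and let the losses be $1$-Lipschitz on $K$. For every $u\in K^T$, every interval $I$ and every $t<T$, algorithm (3) satisfies*
$$
\operatorname{Reg}_I(u)\le\lambda\big(3+P_I(u)\big)+\frac{d|I|}{\lambda},\qquad \mathbb E|x_{t+1}-x_t|\le\frac d\lambda .
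$$
*If $P(u)\le P$ and $\lambda=\sqrt{dT/(3+P)}$, then $\operatorname{Reg}(u)\le2\sqrt{dT(3+P)}$, and the expected total movement is at most $\sqrt{dT(3+P)}$.*

*Proof.* Lemma 3.2 makes (2) telescope. The full argument is in Section 6.4. ∎

Apart from the factor $d$, this has the same form as the guarantee of gradient descent with step size $1/\lambda$ on convex losses [20]. Here neither the losses nor the domain need be convex. Knowledge of $P$ can also be removed.

**Corollary 4.2.** *There is a learner with at most $2+\log_2T$ trajectory calls per round for which $\operatorname{Reg}(u)\le10\sqrt{dT(1+P(u))}$ holds simultaneously for all $u\in K^T$.*

These bounds cannot be improved, even for smooth losses.

**Theorem 4.3.** *For $s\in\{1,2\}$, all $d,T\ge1$ and all $P\ge0$,*
$$
\mathcal R_s(T,P)\asymp\min\big\{T,\sqrt{dT(1+P)}\big\}.
$$

*Proof.* The lower bound is the usual argument with random signs. Both this theorem and Corollary 4.2 are proved in Section 6.4. ∎

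### 4.2 Rates with the static oracle

For $D\ge1$ we abbreviate
$$
\Gamma_s(D)=\min\Big\{T,\ \sqrt{DT}+(DP)^{\frac{s}{2s+1}}\,T^{\frac{s+1}{2s+1}}\Big\}.
$$

**Theorem 4.4.** *For all $d,T\ge1$ and $P\ge0$ the following hold.*

1. $\mathcal R_1(T,P,T)\le C\,\Gamma_1(d)$.
2. $\mathcal R_2(T,P,2T^2)\le C\,\Gamma_2\big(d+\ln(eT)\big)$.

*Proof.* The first part follows by restarting. For the second, we replace the comparator by a random piecewise constant path with almost the same mean. See Sections 6.4 and 6.5. ∎

The main result of this section is that no other use of the static oracle does better.

**Theorem 4.5.** *For $s\in\{1,2\}$, all $d\ge1$, all $P\ge0$ and all integers $Q\ge T\ge1$,*
$$
\mathcal R_s(T,P,Q)\ge c\,Q^{-68/d}\,\min\Big\{T,\ (dP)^{\frac{s}{2s+1}}\,T^{\frac{s+1}{2s+1}}\Big\}.
$$

*Proof.* The hard instance is built in Section 6.2, and the proof is completed in Section 6.4. ∎

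**Corollary 4.6.** *If $2T^2\le Q\le2^d$, then $\mathcal R_s(T,P,Q)\asymp\Gamma_s(d)$ for $s\in\{1,2\}$.*

*Proof.* In this range $d+\ln(eT)\le3d$ and $Q^{-68/d}\ge2^{-68}$. The upper bound is Theorem 4.4. The lower bound is the larger of those in Theorems 4.3 and 4.5. ∎

**Remark 4.7.** The exponents can be read off from the construction. As in other oracle lower bounds, such as [10], one good site is hidden among exponentially many. Our good site contains a well of radius $\varepsilon$ and depth about $\varepsilon^s$, which moves to a new nearby position every $\tau$ rounds. Following it requires path length $P\approx\varepsilon T/\tau$.

A fixed point gains at most $\varepsilon^s\tau$ from the well. Over the same rounds, the luckiest of many sites with purely random losses gains about $\sqrt{d\tau}$. If $\varepsilon^s\tau\lesssim\sqrt{d\tau}$, the oracle reports the lucky site, which is useless for prediction. Solving the two relations for $\varepsilon^sT$ gives the stated rate.

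**Remark 4.8.** The gap is caused by slow drift. Against comparators with $k$ constant pieces, inequality (7) below gives regret $O(\sqrt{(d+\ln(eT))kT})$ with the static oracle, which is the unrestricted rate when $\ln T\lesssim d$. Also note that Theorem 4.5 is a black-box statement about oracles that evaluate all losses at a common point. It does not rule out efficient algorithms for particular families of losses.

## 5 Example: A comparator that travels unit distance

Let $P=1$ and $T\ge d$. The table lists the average regret per round and the number of rounds needed to bring it down to a small $\delta$, up to absolute constants. The last two rows assume $2T^2\le Q\le2^d$.

| Access to the losses | Losses | Average regret | Rounds |
|---|---|---|---|
| Unrestricted, or trajectory oracle | Lipschitz or smooth | $(d/T)^{1/2}$ | $d/\delta^{2}$ |
| Static oracle | Smooth | $(d/T)^{2/5}$ | $d/\delta^{5/2}$ |
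| Static oracle | Lipschitz | $(d/T)^{1/3}$ | $d/\delta^{3}$ |

Thus a unit of drift changes the minimax regret only by a constant factor, but it changes the exponent for the static oracle.

We can also ask how many static calls close the gap. Let $K$ be a $1/T$-net of $B$ with at most $(3T)^d$ points. Rounding a comparator to $K$ adds at most $1$ to its loss and at most $2$ to its path length. Recursion (3) on $K$ can be computed from $T(3T)^d$ evaluations, so this many calls give regret $O(\sqrt{dT})$.

Conversely, suppose that $Q\ge T$ calls guarantee regret at most $C_1\sqrt{dT}$ for smooth losses. Theorem 4.5 gives $cQ^{-68/d}d^{2/5}T^{3/5}\le C_1\sqrt{dT}$, that is,
$$
Q\ge\big((c/C_1)^{10}\,T/d\big)^{d/680}.
$$
Once $T$ exceeds a sufficiently large multiple of $d^2$, the required number of calls is therefore $T^{\Theta(d)}$.

## 6 Appendix

### 6.1 Regularity of the smoothed minimizer

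Let $V$ be continuous and $f$ be $1$-Lipschitz on $K$. Fix a probability measure $\nu$ whose support is $K$. For $\beta>0$, $z\in\mathbb R^d$ and $\theta\in[0,1]$, let $p_{z,\theta}$ be the probability measure whose density with respect to $\nu$ is proportional to
$$
\exp\big(-\beta\,[V(x)+\theta f(x)-\lambda\langle z,x\rangle]\big).
$$
Its mean $g_\beta(z,\theta)$ lies in $B$, and it is smooth in $(z,\theta)$ because $K$ is compact.

**Lemma 6.1.** *We have $|\partial_\theta g_\beta|\le\lambda^{-1}\operatorname{div}_zg_\beta$. Consequently,*
$$
\int|g_\beta(z,1)-g_\beta(z,0)|\,d\sigma(z)\le\frac d\lambda.
$$

*Proof.* Let $Y,Y'$ be independent with law $p_{z,\theta}$. Differentiating under the integral gives
$$
\operatorname{div}_zg_\beta=\beta\lambda\operatorname{tr}\operatorname{Cov}(Y)=\frac{\beta\lambda}{2}\,\mathbb E|Y-Y'|^2,
$$
$$
\partial_\theta g_\beta=-\frac\beta2\,\mathbb E\big[(Y-Y')(f(Y)-f(Y'))\big].
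$$
The first claim follows from $|f(Y)-f(Y')|\le|Y-Y'|$. By the divergence theorem and $|g_\beta|\le1$,
$$
\int\operatorname{div}_zg_\beta\,d\sigma=\frac1{\operatorname{vol}(B)}\int_{\partial B}\langle g_\beta(z,\theta),z\rangle\,dS(z)\le\frac{\operatorname{area}(\partial B)}{\operatorname{vol}(B)}=d.
$$
Integrating over $\theta\in[0,1]$ proves the second claim. ∎

### 6.2 Set-up for the lower bounds

Fix a smooth function $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The Hessian of $x\mapsto h(|x|)$ has eigenvalues among $h''(|x|)$ and $h'(|x|)/|x|$, and it vanishes for $|x|<\frac12$. So there is an absolute constant $\kappa>0$ such that the gradient and the Hessian of $\kappa h(|x|)$ have norm at most $\frac12$. For $0<\rho\le1$ define the bump
$$
\chi_\rho(x)=\kappa\rho^s\,h(|x|/\rho).
$$
It equals $\kappa\rho^s$ for $|x|\le\rho/2$, and it vanishes together with its derivatives for $|x|\ge\rho$. Its gradient has norm at most $\frac12$. If $s=2$, so does its Hessian.

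**Parameters.** For the rest of this section let $P>0$ and $Q\ge T$. Put
$$
A=2^dQ,\qquad m=A^{13},\qquad N=A^{17},\qquad r=\tfrac14N^{-1/d}=2^{-19}Q^{-17/d},
$$
$$
\gamma=\min\big\{1,(dP/T)^{1/(2s+1)}\big\},\qquad \varepsilon=\tfrac12r^2\gamma,\qquad \ell=\lceil\gamma^{-2s}\rceil .
$$
Since $\ell\le2\gamma^{-2s}$ and $(r/\varepsilon)^{2s}=(2/r)^{2s}\gamma^{-2s}\ge64\gamma^{-2s}$, we have
$$
\frac{r^s}{2\sqrt\ell}>\varepsilon^s. \tag{4}
$$
Split the rounds into $M=\lceil T/(d\ell)\rceil$ consecutive *blocks* of length $d\ell$, the last one possibly shorter. Let $b(t)$ be the index of the block containing $t$.

**Sites and wells.** By comparing volumes, a maximal $\rho$-separated subset of a ball of radius $R$ has at least $(R/\rho)^d$ points. Hence $\frac12B$ contains $N$ points $c_1,\dots,c_N$ at mutual distance at least $2r$, which we call *sites*. Let $U_i$ be the open ball of radius $r$ and $W_i$ the closed ball of radius $r/2$ around $c_i$. The $U_i$ are disjoint subsets of $B$.

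**Lemma 6.2.** *There are points $y_1,\dots,y_M\in\frac r4B$ at mutual distance at least $2\varepsilon$ such that $\sum_{b<M}|y_{b+1}-y_b|\le P$.*

*Proof.* A maximal $2\varepsilon$-separated subset of $\frac r4B$ has at least $(r/(8\varepsilon))^d\ge(4r)^{-d}=N\ge M$ points. The open balls of radius $2\varepsilon$ around these points cover the connected set $\frac r4B$. So the graph that joins points at distance less than $4\varepsilon$ is connected.

Take a subtree with $M$ vertices, and list them in the order in which a depth-first traversal first visits them. The traversal uses each edge at most twice, so the total length is at most
$$
8\varepsilon(M-1)\le\frac{8\varepsilon T}{d\ell}\le\frac{4r^2\gamma^{2s+1}T}{d}\le P.\qquad∎
$$

**Losses.** Let $\delta_1,\dots,\delta_N\in\{0,1\}$ have mean $\frac18$, let $\zeta_{t,i}$ be uniform signs, and let $J$ be uniform on $\{1,\dots,N\}$, all independent. Put $\xi_{t,i}=\delta_i\zeta_{t,i}$. The columns $\xi_i=(\xi_{t,i})_{t\le T}$ are independent. Site $i$ is called a *decoy* if $\delta_i=1$. The *null losses* and the *planted losses* are
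$$
f_t^0(x)=\sum_{i=1}^N\xi_{t,i}\,\chi_r(x-c_i),\qquad f_t(x)=f_t^0(x)-\chi_\varepsilon(x-c_J-y_{b(t)}). \tag{5}
$$
At most two bumps are active at any point, so both functions lie in $\mathcal F_s$. We call the subtracted bump a *well*. Since $\varepsilon\le r/4$, all wells are supported in $W_J$. Wells of different blocks are never nonzero at the same point.

We extend the weights of a call by zeros to a vector $a\in\mathbb R^T$, and we set
$$
\alpha(a)=\max_{b\le M}\sum_{t:\,b(t)=b}|a_t|.
$$
We say that site $i$ *masks* $a$ if $\langle a,\xi_i\rangle\le-\alpha(a)/(2\sqrt\ell)$.

**Lemma 6.3.** *For fixed $a$ and $i$, site $i$ masks $a$ with probability at least $A^{-8}$.*

*Proof.* Cut a block that attains $\alpha(a)$ into at most $d$ pieces of length at most $\ell$. For a piece $I$ let $S_I=\sum_{t\in I}a_t\zeta_{t,i}$. We have $\mathbb ES_I^4\le3(\mathbb ES_I^2)^2$, so the Paley–Zygmund inequality gives $S_I^2\ge\frac14\mathbb ES_I^2$ with probability at least $\frac3{16}$. By symmetry and Cauchy–Schwarz,
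$$
S_I\le-\frac12\Big(\sum_{t\in I}a_t^2\Big)^{1/2}\le-\frac1{2\sqrt\ell}\sum_{t\in I}|a_t|
$$
with probability at least $\frac3{32}>\frac1{16}$.

The sum of $a_t\zeta_{t,i}$ outside the block is nonpositive with probability at least $\frac12$, and $\delta_i=1$ with probability $\frac18$. These events are independent, and together they imply that $i$ masks $a$. Their joint probability is at least $16^{-d-1}\ge2^{-8d}\ge A^{-8}$. ∎

For the function $\varphi$ of a call, put $\varphi_i=\min_{W_i}\varphi$. Let $L(\varphi)$ be the set of the $m$ sites with the smallest values $\varphi_i$, with ties broken by index.

Now fix a deterministic learner that makes at most $Q$ calls. Its next step, whether a call or a play, is a function of the answers received so far. The *null run* is its execution on the losses $f^0_t$, and it depends only on $\xi$. We call $\xi$ *good* if, for every call $(a,\varphi)$ of the null run, some site in $L(\varphi)$ masks $a$.

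**Lemma 6.4.** *The array $\xi$ is good with probability at least $\frac78$.*

*Proof.* The calls depend on $\xi$, so we first count how many different calls can occur. Let $U_0=B\setminus\bigcup_{i\ge1}U_i$ and $\xi_0=0$. If an answer in the null run has its point in $U_i$, we give it the label $(i,\xi_i)$. There are at most $\Lambda=(N+1)3^T$ labels.

The returned point is then the lexicographically smallest minimizer of the objective restricted to $U_i$. On $U_i$ the null losses and their gradients depend only on $\xi_i$. Hence the answer is determined by the call, its round and the label. By induction, the $q$-th call and its round are determined by the first $q-1$ labels. So, as $\xi$ ranges over all its values, the calls of the null run lie in a fixed set of size at most $\sum_{q<Q}\Lambda^q\le\Lambda^Q$.

Consider a fixed call $(a,\varphi)$ in this set. By Lemma 6.3 and the independence of the columns, the probability that no site of $L(\varphi)$ masks $a$ is at most
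$$
\exp(-mA^{-8})=\exp(-A^5)\le\exp(-8A^2).
$$
Since $T\le Q\le A/2$ and $\ln A\le A/e$, we have $\ln\Lambda\le18\ln A+T\ln3\le8A$, and so $Q\ln\Lambda\le4A^2$. A union bound shows that $\xi$ fails to be good with probability at most $e^{-4A^2}<\frac18$. ∎

**Lemma 6.5.** *Let $(a,\varphi)$ be a call such that some $i\in L(\varphi)$ masks $a$. Assume that $J$ is not a decoy, that $J\notin L(\varphi)$, and that the point returned for the null losses is not in $W_J$. Then the call has the same answer for the null and the planted losses.*

*Proof.* The two sequences of losses agree outside the closed set $W_J$. It therefore suffices to show that the two objectives have the same minimizers. This is clear if $a=0$. For $a\ne0$ we show that neither objective has a minimizer in $W_J$.

If $\varphi_J=+\infty$, this holds because both minima are finite. Assume $\varphi_J<\infty$. The null losses vanish on $W_J$, and each point of $W_J$ lies in the well of at most one block. So on $W_J$ both objectives are at least
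$$
\varphi_J-\kappa\varepsilon^s\alpha(a).
$$
On the other hand, $i\ne J$ and $\varphi_i\le\varphi_J$. At a point of $W_i$ where $\varphi=\varphi_i$, both objectives equal
$$
\varphi_i+\kappa r^s\langle a,\xi_i\rangle\le\varphi_J-\frac{\kappa r^s}{2\sqrt\ell}\,\alpha(a)<\varphi_J-\kappa\varepsilon^s\alpha(a),
$$
where we used (4) and $\alpha(a)>0$. ∎

### 6.3 Proofs of Section 3

*Proof of Lemma 3.2.* Let $|z|\le1$. For all $x,y\in K$,
$$
V(y)+\lambda|x-y|-\lambda\langle z,x\rangle\ge V(y)-\lambda\langle z,y\rangle .
$$
So the minimum of $V^\lambda-\lambda\langle z,\cdot\rangle$ is at least that of $V-\lambda\langle z,\cdot\rangle$. Since $V^\lambda\le V$, the two minima are equal, and every minimizer for $V$ is a minimizer for $V^\lambda$. Both claims follow, as minimizers are unique almost everywhere. ∎

*Proof of Lemma 3.3.* Suppose that $G=V-\lambda\langle z,\cdot\rangle$ has a unique minimizer $x^*$ on $K$, and let $O$ be an open neighborhood of $x^*$. By compactness there is $\delta>0$ with $G\ge G(x^*)+2\delta$ on $K\setminus O$. The set $\{G<G(x^*)+\delta\}$ has positive $\nu$-measure. Hence $p_{z,0}(K\setminus O)\to0$ as $\beta\to\infty$.

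It follows that $g_\beta(z,0)\to X_V(z)$ for almost every $z$. In the same way $g_\beta(z,1)\to X_{V+f}(z)$. Lemma 6.1 and bounded convergence give the result. ∎

*Proof of Corollary 3.4.* Write $x=X_V(z)$ and $x'=X_{V+f}(z)$. Then
$$
V(x')+f(x')-\lambda\langle z,x'\rangle\ge V(x)-\lambda\langle z,x\rangle+f(x)-|x'-x| .
$$
Integrating and applying Lemma 3.3 gives (2).

Now sum (2) over $t\in I$ with $V=f_a+\dots+f_{t-1}$ and $f=f_t$. The expected loss on $I$ is at most $\Phi(f_a+\dots+f_b)-\Phi(0)+d|I|/\lambda$. By (1), this is at most $\min_K(f_a+\dots+f_b)+\lambda+d|I|/\lambda$. ∎

### 6.4 Proofs of Section 4

*Proof of Theorem 4.1.* By Lemma 3.2, $x_{t+1}=X_{V_{t-1}+f_t}(z)$ almost surely. The movement bound is therefore Lemma 3.3.

Lemma 3.2 also gives $\Phi(V_t)=\Phi(V_{t-1}+f_t)$. Summing (2) over $I=\{a,\dots,b\}$, we obtain
$$
\sum_{t\in I}\mathbb Ef_t(x_t)\le\Phi(V_b)-\Phi(V_{a-1})+\frac{d|I|}\lambda. \tag{6}
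$$
By (3), $V_t(x)\le V_{t-1}(u_t)+f_t(u_t)+\lambda|x-u_t|$ for all $x\in K$. We apply this with $x=u_{t+1}$ for $a\le t<b$ and with $x=u_b$ for $t=b$. Together with (1) this yields
$$
\Phi(V_b)\le V_b(u_b)\le V_{a-1}(u_a)+\sum_{t\in I}f_t(u_t)+\lambda P_I(u).
$$
The function $V_{a-1}$ is $\lambda$-Lipschitz and $K$ has diameter at most $2$. So (1) also gives $\Phi(V_{a-1})\ge V_{a-1}(u_a)-3\lambda$. Inserting both estimates into (6) proves the regret bound. The last statement follows by substituting $\lambda$. ∎

*Proof of Corollary 4.2.* For each integer $0\le j\le\log_2(2T)$, run (3) with $\lambda_j=\sqrt{dT2^{-j}}$. Conditionally on $z$, combine these copies by Theorem 2.3 with $\pi_j=2^{-j-1}$ and $\eta=T^{-1/2}$.

Every $u$ satisfies $1+P(u)\le2T$, so one of these $j$ has $2^j\le1+P(u)<2^{j+1}$. By Theorem 4.1, copy $j$ has regret at most $7\sqrt{dT2^j}$. Combining the copies costs at most $(j+2)\sqrt T\le3\sqrt{T2^j}$. ∎

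*Proof of Theorem 4.3.* The upper bound follows from Theorem 4.1 and $\operatorname{Reg}\le2T$. Since $\mathcal F_2\subset\mathcal F_1$, it suffices to prove the lower bound for $s=2$.

Choose points $c_v\in\frac12B$, indexed by $v\in\{\pm1\}^d$, at mutual distance at least $\frac14$. Let $k=\lfloor1+P\rfloor$ and $n=\min\{T,dk\}$. Split the rounds into $n$ consecutive intervals, each of length at least $T/(2n)$. Label the intervals cyclically by $1,\dots,d$, and let $j(t)$ be the label of round $t$. With independent uniform signs $\zeta_t$ put
$$
f_t(x)=\zeta_t\sum_vv_{j(t)}\,\chi_{1/8}(x-c_v).
$$
These losses lie in $\mathcal F_2$, and every learner has expected loss zero.

There are at most $k$ cycles of labels. In each cycle the comparator stays at a point $c_v$ for which $v_j$ is opposite in sign to the sum of the $\zeta_t$ over the interval labeled $j$. Its path length is at most $k-1\le P$.

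A sum $S$ of $l$ independent signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{l/3}$. So the regret, averaged over the signs, is at least
$$
\frac{\kappa}{64}\,n\sqrt{\frac T{6n}}\ge c\min\big\{T,\sqrt{dT(1+P)}\big\}.
$$
Some fixed choice of signs gives at least this regret. ∎

*Proof of Theorem 4.4.* Let $K=B$ and $z\sim\sigma$. Each point $X_{f_a+\dots+f_{t-1}}(z)$ is obtained from one static call.

1. If $dP>T$, the bound $\operatorname{Reg}\le2T$ suffices. Otherwise let $\tau_0=(T\sqrt d/P)^{2/3}\in[1,\infty]$ and $\tau=\min\{T,\lceil\tau_0\rceil\}$. Restart the learner of Corollary 3.4 every $\tau$ rounds, with $\lambda=\sqrt{d\tau}$. On a window $I$, replacing $u$ by its first value changes its loss by at most $\tau P_I(u)$. Hence
$$
\operatorname{Reg}(u)\le2\sqrt{d\tau}\,\lceil T/\tau\rceil+\tau P\le4T\sqrt{d/\tau}+\tau P\le4\sqrt{dT}+6(dP)^{1/3}T^{2/3}.
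$$

2. Let $D=d+\ln(eT)$. By the first part and $\operatorname{Reg}\le2T$, we may assume $0<DP\le T$. For $1\le j\le T$ let $x_t^j=X_{f_j+\dots+f_{t-1}}(z)$, where an empty sum is zero. Computing all these points and their losses takes at most $2T^2$ calls.

   We combine them by the fixed-share method [12]. That is, we apply Theorem 2.3 with $\eta=D/\lambda$ and one expert for each sequence $(j_1,\dots,j_T)$, which plays $x_t^{j_t}$. The weights $\pi$ are the law of a Markov chain that starts uniformly and, at each step, is redrawn uniformly with probability $1/T$. A sequence with at most $k$ constant pieces has weight at least
   $$
   T^{-1}\,T^{-2(k-1)}(1-1/T)^{T-1}\ge(eT)^{-2k}.
   $$
   Let $v\in B^T$ have $k$ constant pieces, and let $j_t$ be the first round of the piece containing $t$. Theorem 2.3, together with Corollary 3.4 on each piece, gives
   $$
   \operatorname{Reg}(v)\le k\lambda+\frac{dT}\lambda+\frac{2k\ln(eT)}\eta+\frac{\eta T}2\le3k\lambda+\frac{2DT}\lambda. \tag{7}
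   $$
   Put $\varepsilon=(DP/T)^{1/5}$, $k_0=3(1+P/\varepsilon)$ and $\lambda=\sqrt{DT/k_0}$. Given $u$ with $P(u)\le P$, we average (7) over the random path $v$ of Lemma 6.6 below. This gives
   $$
   \operatorname{Reg}(u)\le5\sqrt{DTk_0}+2\varepsilon^2T\le C\big(\sqrt{DT}+(DP)^{2/5}T^{3/5}\big).
   $$

Taking the minimum with $2T$ finishes both parts. ∎

*Proof of Theorem 4.5.* We may assume $P>0$. We use the planted losses (5) and the comparator $u_t=c_J+y_{b(t)}$, which has path length at most $P$ by Lemma 6.2.

First consider a deterministic learner. Let $E$ be the set of sites $i$ for which, in the null run, at least one of the following holds:

- $i\in L(\varphi)$ for some call;
- $W_i$ contains a returned point;
- $W_i$ contains a played point.

The set $E$ depends only on $\xi$, and $|E|\le Q(m+1)+T\le A^{14}\le N/8$. Since $J$ is independent of $\xi$, we have $\mathbb P(J\in E)\le\frac18$. Also, $J$ is a decoy with probability $\frac18$. By Lemma 6.4, the event
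$$
\Omega=\{\xi\text{ is good},\ J\text{ is not a decoy},\ J\notin E\}
$$
has probability at least $\frac58$.

On $\Omega$, Lemma 6.5 applies to every call of the null run. By induction on the steps, the learner makes the same calls and plays the same points on the planted losses. In particular, it never plays in $W_J$.

Let $x_t$ be the points played on the planted losses. Both $x_t$ and $u_t$ are independent of the signs $(\zeta_{t,i})_i$, jointly with $(\delta_i)_i$. Hence $\mathbb Ef_t^0(x_t)=\mathbb Ef_t^0(u_t)=0$. The comparator collects the full depth $\kappa\varepsilon^s$ of the well in every round. The learner collects at most this amount, and it collects nothing on $\Omega$. Therefore
$$
\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\ge\frac58\kappa\varepsilon^sT\ge\frac58\kappa\Big(\frac{r^2}2\Big)^2\gamma^sT=c\,Q^{-68/d}\gamma^sT.
$$
The quantity $\gamma^sT$ is the minimum in the statement of the theorem.

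For a randomized learner, we apply this bound to each value of its random seed and average. The law of $(\xi,J)$ does not depend on the seed. So some fixed $(\xi,J)$ gives at least this expected regret. ∎

### 6.5 A rounding result for paths in the ball

Freezing a path on stretches of length $\varepsilon$ costs $\varepsilon$ per round. The next lemma, used in Theorem 4.4, reduces the cost to order $\varepsilon^2$ for smooth losses.

**Lemma 6.6.** *Let $u\in B^T$ with $P(u)\le P$, and let $0<\varepsilon\le1$. There is a random $v\in B^T$ whose expected number of constant pieces is at most $3(1+P/\varepsilon)$, and such that*
$$
\mathbb Ef(v_t)\le f(u_t)+2\varepsilon^2\qquad\text{for all }t\text{ and all }f\in\mathcal F_2 .
$$

*Proof.* Group the rounds by the value of $\lfloor\varepsilon^{-1}\sum_{j<t}|u_{j+1}-u_j|\rfloor$. This gives at most $1+P/\varepsilon$ intervals, each with $P_I(u)\le\varepsilon$. We construct $v$ on one such interval $I=\{a,\dots,b\}$, with at most two changes in expectation.

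Choose a unit vector $n$ with $u_a=|u_a|n$, and write $u_t=\rho_tn+y_t$ with $y_t\perp n$. Then $y_a=0$, and every $\rho_t$ lies in
$$
H=\big[\,|u_a|-\varepsilon,\ \min\{1,|u_a|+\varepsilon\}\,\big]\subseteq[-1,1].
$$
The length of $H$ is between $\varepsilon$ and $2\varepsilon$.

Draw a threshold uniformly from $H$. Let $\tilde\rho_t$ be the upper endpoint of $H$ if $\rho_t$ is above the threshold, and the lower endpoint otherwise. Then $\mathbb E\tilde\rho_t=\rho_t$ and $\operatorname{Var}\tilde\rho_t\le\varepsilon^2$. The expected number of changes of $\tilde\rho$ is at most $P_I(u)/\varepsilon\le1$.

Next draw a time $S$ with $\mathbb P(S=t)=|y_t-y_{t-1}|/\varepsilon$ for $a<t\le b$, and let $S=\infty$ with the remaining probability. Put
$$
\tilde y_t=0\ \text{ for }t<S,\qquad \tilde y_t=\varepsilon\,\frac{y_S-y_{S-1}}{|y_S-y_{S-1}|}\ \text{ for }t\ge S .
$$
Then $\mathbb E\tilde y_t=y_t$ and $|\tilde y_t|\le\varepsilon$, and $\tilde y$ changes at most once.

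The point $w_t=\tilde\rho_tn+\tilde y_t$ satisfies
$$
\mathbb Ew_t=u_t,\qquad \mathbb E|w_t-u_t|^2\le2\varepsilon^2,\qquad |w_t|^2\le1+\varepsilon^2 .
$$
Let $v_t$ be its projection onto $B$. Then $|v_t-w_t|\le\varepsilon^2/2$ and $|v_t-u_t|\le|w_t-u_t|$. For $f\in\mathcal F_2$ we conclude that
$$
\mathbb Ef(v_t)\le f(u_t)+\big\langle\nabla f(u_t),\mathbb E(v_t-w_t)\big\rangle+\tfrac12\mathbb E|v_t-u_t|^2\le f(u_t)+\tfrac32\varepsilon^2 .\qquad∎
$$
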